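# Scaling Laws for Recovery from Random Edge Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

An over-parameterized student network holds $Z$ copies of every hidden node of its teacher. Random edge pruning keeps a fraction $c$ of the edges of each copy, and different copies lose different edges. We ask how much of the damage can be undone by changing the weights that survive. For the sigmoidal teacher-student setup we determine the best attainable generalization error (GE) up to logarithmic factors in $Z$. Per teacher node it is of order $1/Z$ when $c\ge 1/2$ and of order $Z^{-\omega(c)}$ when $c<1/2$. Here $\omega(c)$ is the probability that a planar Brownian motion started at $1/2$ hits the interval $[0,c]$ before the unit circle. Tuning two scalars per node attains these rates, and retraining all surviving weights, with no bound on their size, does not improve the exponent. Below $c=1/2$, independent masks are suboptimal. Sharing each mask among $O(\log Z)$ nodes raises the exponent to $\log 2/\log(1/c)$, which is optimal among all masks chosen without seeing the teacher. Sharing among $o(\log Z)$ nodes does not raise it.

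## 1 Introduction

A network can be pruned because it is redundant. Acharyya et al. [1] made this precise in the teacher-student framework, where a trained student contains $Z$ copies of each teacher node. They showed that node pruning can use this redundancy perfectly: keeping one copy of each node and reweighting it, as DIVNET [9] does, costs nothing. Their formula for random edge pruning behaves differently. It has a positive limit as $Z\to\infty$, and rescaling the second layer does not remove that limit.

Yet the $Z$ pruned copies together still see almost every input, although no single copy sees the whole preactivation of the teacher node. This suggests a question that, to our knowledge, has not been asked: *at a fixed edge density, how does the best GE that can be recovered after pruning depend on the number of copies?*

Our contributions are the following.

- We find the rate at every density. It has a phase transition at $c=1/2$, below which the exponent is a harmonic measure.
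- We prove that retraining all of the roughly $cN$ surviving weights of each node gains at most a polylogarithmic factor over tuning its gain and its outgoing weight. This lower bound is the main technical result.
- We show that below the transition, diverse masks are harmful. Repeated masks give a strictly better exponent, and we determine both the best exponent and the number of repetitions it needs.

All bounds are uniform in the width of the teacher. They hold as soon as the input dimension is polynomial in the width of the student.

## 2 Related Work

**Random Masks:** Golubeva et al. [6] observed that wide networks with fixed random masks perform well, and studied their kernel at initialization. The closest expressivity results are those of Gadhikar et al. [4]. With one additional layer, a randomly masked network of logarithmically larger width can represent its target. With one hidden layer, they prove that logarithmic width is necessary, because otherwise some input is disconnected. In our setup that obstruction gives a lower bound on the GE that is exponentially small in the width. We show that the truth is polynomial and find the exponent.

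Harris [7] related bounded fan-in to additive models, and our Theorem 3(a) quantifies a restriction of that kind. Approximation under dropout, where the weights are fixed before the mask is drawn, is studied in [8, 17]. Ferré et al. [3] separate node and edge pruning of untrained random networks.

**Theoretical Tools:** We use the closed form of the GE from [14, 5]. The upper bound below the transition follows a pattern due to Moitra and Saks [10] and Polyanskiy et al. [12]: dualize a bias-variance trade-off and bound the dual by complex analysis. The latter paper also finds a transition at erasure probability $1/2$, for population recovery and with a different exponent. The role of harmonic measure in analytic continuation is classical; see [15]. Our extremal functions are close relatives of Chebyshev–Blaschke products [11], and we use Maurey's sampling argument as in [2]. These tools handle rescaled copies. Lower bounds against arbitrary retraining need the further arguments given here.

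## 3 Preliminaries

**Teacher-Student Setup:** The input is $x\sim\mathcal N(0,I_N)$ and the activation is $g(t)=\operatorname{erf}(t/\sqrt2)$. The teacher and the student compute

$$\phi^*(x)=v^*\sum_{m=1}^M g\Big(\frac{w_m^*\cdot x}{\sqrt N}\Big),\qquad \phi(x)=\sum_{k=1}^K v_k\, g\Big(\frac{w_k\cdot x}{\sqrt N}\Big).$$

The GE is $\epsilon=\frac12\mathbb E(\phi-\phi^*)^2$. Following [1], we assume:

- (A1) The entries of the $w_m^*$ are independent $\mathcal N(0,1)$, and $v^*\neq0$.
- (A2) $K=ZM$ with $Z\ge2$. The student nodes form groups $\mathcal G_1,\dots,\mathcal G_M$ of size $Z$. Before pruning, $w_k=w_m^*$ and $v_k=v^*/Z$ for $k\in\mathcal G_m$.

**Pruning Methods:** Node $k$ receives a mask $\xi_k\in\{0,1\}^N$, independently of the teacher. The *pattern* of input $i$ is $(\xi_{1i},\dots,\xi_{Ki})$.

- In *random edge pruning*, all $\xi_{ki}$ are independent Bernoulli$(c)$.
- In a *$d$-shared scheme*, the nodes are partitioned in advance into cells of at most $d$ nodes. Each cell draws one independent Bernoulli$(c)$ mask, which all its nodes use. Random edge pruning is the case $d=1$.
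- In an *oblivious scheme of density $c$*, the $N$ patterns are independent and each node keeps at most $cN$ edges in expectation. This includes the two schemes above and all deterministic masks with at most $cN$ edges per node.

**Repair Methods:** After the masks are drawn, the surviving weights may be changed in one of two ways. We write $\circ$ for the entrywise product.

| Method | First layer | Second layer | Infimum of the GE |
|---|---|---|---|
| Reweighting | $w_k=a_k\,\xi_k\circ w_m^*$ for $k\in\mathcal G_m$, any $a_k\in\mathbb R$ | any | $\epsilon^{\rm rw}$ |
| Retraining | any $w_k$ with $w_k=\xi_k\circ w_k$ | any | $\epsilon^{\rm rt}$ |

Clearly $\epsilon^{\rm rt}\le\epsilon^{\rm rw}$.

**The Two Exponents:** For $0<c<1/2$, let $u$ be harmonic in the unit disc slit along $[0,c]$, with boundary values $1$ on the slit and $0$ on the circle. Put

$$\omega=u(1/2),\qquad \gamma=\frac{\log 2}{\log(1/c)}.$$

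Appendix B shows that $0<\omega<\gamma<1$ and that

$$\omega(c)=\int_{1/2}^1\frac{dx}{\sqrt{x(x-c)(1-cx)}}\Bigg/\int_{c}^1\frac{dx}{\sqrt{x(x-c)(1-cx)}}.\tag{1}$$

**Conventions:** The letter $C$ denotes a positive constant that depends only on $c$ and may change from line to line. *With high probability* (w.h.p.) means with probability at least $1-N^{-2}$ over the teacher and the masks, whenever $N\ge K^C$. In particular, our bounds hold almost surely in the thermodynamic limit $N\to\infty$. We write $s=1/\sqrt2$ and $\Lambda=\log_2Z$.

## 4 GE of Repaired Network in Teacher-Student Setup

### 4.1 Comparing Reweighting and Retraining

Theorem 1 treats masks that keep at least half of the edges, and Theorem 2 treats sparser masks.

**Theorem 1.** *Assume (A1)–(A2) and $1/2\le c<1$. After random edge pruning, w.h.p.*

$$\frac{M(v^*)^2}{CZ}\le\epsilon^{\rm rt}\le\epsilon^{\rm rw}\le\frac{M(v^*)^2}{2Z}.$$

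**Proof Idea of Theorem 1:** Averaging over masks flattens the sigmoid. For $c>1/2$, the gain $a_k=(c(2c-1))^{-1/2}$ restores its slope exactly, and only a variance term remains. This gain diverges at $c=1/2$. For the lower bound, we couple several patterns so that no node sees all of them. A dimension count then compares the coupled patterns with independent ones (details in Appendix C).

**Theorem 2.** *Assume (A1)–(A2) and $0<c<1/2$. After random edge pruning, w.h.p.*

$$\frac{M(v^*)^2\,Z^{-\omega}}{(2\Lambda)^{C}}\le\epsilon^{\rm rt}\le\epsilon^{\rm rw}\le 6M(v^*)^2\,Z^{-\omega}.$$

**Proof Idea of Theorem 2:** The mask average of a pruned copy is a sigmoid whose normalized squared slope lies in $[0,c]$, while the teacher sits at $1/2$. The student must therefore extrapolate from $[0,c]$ to $1/2$ with signed outgoing weights, and these weights amplify the mask noise. Balancing bias against noise gives $\omega$.

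For the lower bound, we start from an analytic function that is small on $[0,c]$ and large at $1/2$. Möbius inversion over the Fourier coefficients of the patterns corrects it to a test function that vanishes *exactly* at every retrained node. This is why the outgoing weights need not be bounded.

**Remark 1.** When $cZ\ge1$, node pruning with the same number of edges can keep one copy of every teacher node, and it has zero GE after reweighting [1]. Theorems 1 and 2 measure how far random edge pruning stays from this, even after ideal retraining.

### 4.2 Comparing Independent and Shared Masks

Diversity among the retained nodes is what makes DIVNET succeed in [1]. The next two theorems show that, for masks, repetition can be worth more than diversity.

**Theorem 3.** *Assume (A1)–(A2) and $0<c<1/2$.*

*(a) For every oblivious scheme of density $c$, w.h.p. $\epsilon^{\rm rt}\ge M(v^*)^2Z^{-\gamma}/(C\Lambda^2)$.*

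*(b) There is a $d$-shared scheme with $d\le C\Lambda$ for which w.h.p. $\epsilon^{\rm rw}\le C\Lambda\,M(v^*)^2Z^{-\gamma}$.*

**Theorem 4.** *Assume (A1)–(A2), $0<c<1/2$ and $1\le d\le\Lambda$. For every $d$-shared scheme, w.h.p.*

$$\epsilon^{\rm rt}\ge M(v^*)^2\,Z^{-\omega}\Big(\frac d{2\Lambda}\Big)^{Cd}.$$

*In particular, if $d=o(\log Z)$, then $\epsilon^{\rm rt}\ge M(v^*)^2Z^{-\omega-o(1)}$.*

**Proof Idea of Theorems 3 and 4:** An interaction among $\ell$ inputs is available only to a node that sees all of them, which gives Theorem 3(a). Nodes that share a mask also share its noise, so their large signed weights cancel the noise along with the signal. A cell of $O(\log Z)$ nodes can then synthesize the best activation function for its mask, which gives Theorem 3(b). Theorem 4 uses the test function described above, and its case $d=1$ is the lower bound of Theorem 2.

## 5 Numerical Values of the Exponents

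We ran no training experiments. The values of $\omega$ below come from numerical integration of (1).

| Density $c$ | $0.1$ | $0.25$ | $0.4$ | $\uparrow 0.5$ |
|---|---|---|---|---|
| Independent masks, $\omega$ | $0.21$ | $0.34$ | $0.55$ | $1$ |
| Best oblivious masks, $\gamma$ | $0.30$ | $0.50$ | $0.76$ | $1$ |

**Key Observations:**

- At $c=1/4$, halving the GE asymptotically takes about $7.5$ times the width with independent masks, and $4$ times the width with shared masks.
- By (1), $1-\omega$ is of order $\sqrt{1/2-c}$ just below the transition, while $1-\gamma$ is of order $1/2-c$.

## 6 Discussion and Future Work

Width repairs random edge pruning at every density, but only at a polynomial rate, and almost all of the possible repair comes from two scalars per node. Our results concern the best attainable GE. The lower bounds therefore apply to every training algorithm, while the upper bounds do not assert that gradient descent finds these weights.

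We have not optimized the logarithmic factors or the exponent in $N\ge K^C$. We do not know whether designed masks beat $1/Z$ when $c>1/2$. Hidden biases, other activations, teachers of larger norm, and masks that depend on the teacher are also left open.

## Appendix A: GE in Two Layer Network

Represent a weight vector $w$ by $z=w/\sqrt{N+|w|^2}$. This is a bijection onto the open unit ball that preserves directions and supports. For a finitely supported signed measure $\lambda$ on the closed unit ball of a Hilbert space, define

$$E_\ell=\int z^{\otimes\ell}\,d\lambda,\qquad \|\lambda\|_*^2=\iint\arcsin\langle z,z'\rangle\,d\lambda\,d\lambda=\sum_{\ell\text{ odd}}b_\ell\|E_\ell\|^2 .$$

Here the $b_\ell$ are the Taylor coefficients of $\arcsin$. For odd $\ell$ they satisfy $\ell^{-2}\le b_\ell\le1$, and their sum is $\pi/2$. Hence

$$\sum_{\ell\text{ odd}}\ell^{-2}\|E_\ell\|^2\le\|\lambda\|_*^2.\tag{2}$$

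Pushing $\lambda$ forward by a linear contraction does not increase $\|\lambda\|_*$. The closed form of the GE [14, 5] reads

$$\pi\epsilon=\Big\|\sum_kv_k\delta_{z_k}-v^*\sum_m\delta_{z_m^*}\Big\|_*^2 .$$

**The Pattern Model:** Given an oblivious scheme, let $\mu$ be the average of the laws of its $N$ patterns. Let $\mathcal H=L^2(\mu;\mathbb R^M)$, and let $\mathbf 1_m\in\mathcal H$ be the constant function equal to the $m$-th basis vector. Call

$$\lambda=\sum_{k=1}^Kv_k\delta_{z_k}-v^*\sum_{m=1}^M\delta_{s\mathbf 1_m}$$

*admissible* if every $z_k\in\mathcal H$ has norm at most $1$ and vanishes on the patterns $A$ with $A_k=0$. Let $\Delta$ be the infimum of $\|\lambda\|_*$ over admissible $\lambda$. For such a $\lambda$, let $U$ be the span of the $z_k$ and the $\mathbf 1_m$. Then $\dim U\le K+M$ and $E_\ell\in U^{\otimes\ell}$.

**Lemma 1.** *For every oblivious scheme, w.h.p. $\sqrt{\pi\epsilon^{\rm rt}}\ge\Delta-|v^*|N^{-1/100}$.*

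Each lower bound on $\Delta$ below is at least $|v^*|K^{-C}$. The correction in Lemma 1 is therefore at most $\Delta/2$ once $N\ge K^C$, and it suffices to bound $\Delta$.

**Lemma 2.** *Partition $\{1,\dots,Z\}$ into cells indexed by $j$, and use this partition in every group $\mathcal G_m$ to define a shared scheme. Fix $t_1,\dots,t_Z\in[-1,1]$ and reals $\nu_1,\dots,\nu_Z$ with $\sum_k|\nu_k|\le K^C$. Put $\beta_{j\ell}=\sum_{k\in\text{cell }j}\nu_kt_k^\ell$. Then w.h.p.*

$$\epsilon^{\rm rw}\le\frac{M(v^*)^2}{\pi}\sum_{\ell\text{ odd}}b_\ell\Big[\Big(c^{\ell/2}\sum_j\beta_{j\ell}-s^\ell\Big)^2+(1-c^\ell)\sum_j\beta_{j\ell}^2\Big]+(v^*)^2N^{-1/7}.$$

We call the contributions of the two terms in the bracket the *bias* and the *variance*. The final term is negligible in each application.

## Appendix B: Properties of the Exponents

Let $c<1/2$. On the circle $|\zeta|=c$ we have $u\le1$, with equality only at $\zeta=c$. The maximum principle on the annulus $c<|\zeta|<1$ gives $u(\zeta)<\log|\zeta|/\log c$ there. Hence $0<\omega<\gamma<1$.

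The Schwarz–Christoffel map $S(\zeta)=\int_c^\zeta dx/\sqrt{x(x-c)(1-cx)}$ sends the upper half-plane to a rectangle whose corners are the images of $0,c,1/c,\infty$. Inversion in the unit circle exchanges $[0,c]$ and $[1/c,\infty]$. So the upper semicircle is sent to the midline parallel to the image of $[0,c]$. By symmetry, $u$ has zero normal derivative on $(-1,0)$ and $(c,1)$. Thus $u$ is an affine function of $\operatorname{Re}S$ on the upper half-disc, which gives (1).

**Lemma 3.** *Let $c<1/2$. There is $q=q(c)\in(0,1)$ such that for every integer $n\ge1$ there is a function $G$, analytic near the closed unit disc and real on $[-1,1]$, with the following properties.*

1. *$|G|\le2$ and $|G'|\le Cn$ on the unit circle.*
2. *$G(1/2)\ge q^{n\omega}$.*
3. *$|G(\zeta)|\le2q^n\exp\big(Cn\sqrt{\operatorname{dist}(\zeta,[0,c])}\big)$ in the unit disc.*

## Appendix C: Proof of the Theorems

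### Proof of Theorem 1

*Upper bound.* Apply Lemma 2 with singleton cells, $t_k=s/\sqrt c\le1$ and $\nu_k=1/Z$. The bias vanishes. The variance equals $\big(\arcsin\frac1{2c}-\frac\pi6\big)/Z\le\pi/(3Z)$.

*Lower bound.* Fix an odd $\ell\ge3$, depending only on $c$, with $c^{\ell-1}\le1-c$. Draw independent patterns $A^1,\dots,A^{\ell-1}\sim\mu$, and draw a pattern $B$ as follows. If $A_k^1=\dots=A_k^{\ell-1}=1$, set $B_k=0$. Otherwise set $B_k=1$ with probability $c/(1-c^{\ell-1})$, independently over $k$. Then $B\sim\mu$, and no node is present in all $\ell$ patterns.

Let $\lambda$ be admissible, and view elements of $\mathcal H$ as scalar functions of a pair (index $m$, pattern). Define

$$f_{m,A}=E_\ell\big((m,A^1),\dots,(m,A^{\ell-1}),\,\cdot\,\big)\in U.$$

At $(m,B)$ every student term vanishes, so $f_{m,A}(m,B)=-v^*s^\ell$. Let $\vartheta$ be the sum of the squares of an orthonormal basis of $U$. Then $|f|\le\sqrt\vartheta\,\|f\|$ pointwise for every $f\in U$. Also,

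$$\sum_m\mathbb E\,\vartheta(m,B)\le K+M,\qquad \sum_m\mathbb E\|f_{m,A}\|^2\le\|E_\ell\|^2 .$$

By Cauchy–Schwarz,

$$M|v^*|s^\ell\le\sum_m\mathbb E\big[\sqrt{\vartheta(m,B)}\,\|f_{m,A}\|\big]\le\sqrt{K+M}\,\|E_\ell\|.$$

With (2), this gives $\Delta^2\ge M(v^*)^2\,2^{-\ell}\ell^{-2}/(Z+1)$. ∎

### Proof of Theorem 2

The lower bound is Theorem 4 with $d=1$, proved below. We prove the upper bound.

Let $f(\zeta)=\sum_af_a\zeta^a$ be a nonzero real polynomial with $\sum_af_a^2\le1$, and put $t=\max_{0\le x\le c}\sqrt x\,|f(x)|$. Take the harmonic measure of the slit disc at $1/2$, and let $\rho$ be its restriction to the unit circle. It has mass $1-\omega$. It is dominated by the Poisson measure of the disc, so its density with respect to normalized arc length is at most $3$. Subharmonicity of $\log(|\zeta|^{1/2}|f(\zeta)|)$ and Jensen's inequality give

$$\log\big(s|f(1/2)|\big)\le\omega\log t+\int\log|f|\,d\rho\le\omega\log t+\frac{1-\omega}2\log\frac3{1-\omega}\le\log(\sqrt3\,t^\omega).$$

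Put $V=\sqrt3\,Z^{(1-\omega)/2}$. Considering the cases $t\ge Z^{-1/2}$ and $t<Z^{-1/2}$ separately, we obtain

$$s f(1/2)-Vt\le\sqrt3\,Z^{-\omega/2}.\tag{3}$$

Now let $\psi(r)=(r,r^3,r^5,\dots)\in\ell^2$, so that $\langle(f_a)_a,\psi(r)\rangle=rf(r^2)$. Let $\mathcal S$ be the convex hull of the atoms $\pm V\psi(r)$ with $0\le r\le\sqrt c$. The supremum of the left side of (3) over $f$, if positive, is the dual expression for the distance from $\psi(s)$ to $\mathcal S$. That distance is therefore at most $\sqrt3\,Z^{-\omega/2}$.

Each atom has squared norm at most $V^2c/(1-c^2)\le\frac23V^2$. By sampling $Z$ atoms independently, every point of $\mathcal S$ lies within $\sqrt{2/3}\,V/\sqrt Z$ of an average of $Z$ atoms. Hence there are $r_k\in[0,\sqrt c]$ and $\nu_k=\pm V/Z$ with

$$\Big\|\sum_{k=1}^Z\nu_k\psi(r_k)-\psi(s)\Big\|^2\le12Z^{-\omega}.$$

Apply Lemma 2 with singleton cells and $t_k=r_k/\sqrt c$. The bias is at most $12Z^{-\omega}$. The variance is at most $\frac\pi2V^2/Z=\frac{3\pi}2Z^{-\omega}$. Finally, $12/\pi+3/2<6$. ∎

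### Proof of Theorem 3

*(a)* Let $\ell\ge3$ be the least odd integer with $Zc^\ell\le1/2$. Then $\ell\le C\Lambda$ and $2^{-\ell}\ge Z^{-\gamma}/C$.

For an admissible $\lambda$, evaluate $E_\ell$ at $\ell$ independent patterns drawn from $\mu$, and flatten the result into an $M\times M^{\ell-1}$ matrix. The teacher part has $M$ singular values equal to $|v^*|s^\ell$. The rank of the student part is at most the number of nodes present in all $\ell$ patterns. This number has mean at most $Kc^\ell\le M/2$. The Eckart–Young theorem gives $\|E_\ell\|^2\ge(v^*)^22^{-\ell}M/2$, and (2) completes the proof.

*(b)* We may assume that $Z$ exceeds a constant depending on $c$, since otherwise the zero student suffices. Put $\tau=s/\sqrt c>1$ and $L=\lfloor\log Z/\log(1/c)\rfloor$. Choose a positive integer $C_0$ with $2e\tau C_0\le2^{C_0}$, and put $D=C_0L$.

V. Markov's coefficient inequality [13] implies that a real polynomial $f$ of degree at most $D$, bounded by $1$ on $[-1,1]$, has coefficients $|f_\ell|\le D^\ell/\ell!$. Equip the polynomials of degree at most $D$ with the supremum norm on $[-\frac12,\frac12]$. The functional $f\mapsto\sum_{\ell\le L}f_\ell\tau^\ell$ then has norm at most

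$$\sum_{\ell\le L}\frac{(2\tau C_0L)^\ell}{\ell!}\le(2e\tau C_0)^L\le2^D.$$

By duality and Carathéodory's theorem, this functional equals $f\mapsto\sum_{i=1}^{d}\alpha_if(t_i)$, where $d=D+2$, $|t_i|\le\frac12$ and $\sum_i|\alpha_i|\le2^D\le Z^C$. The moments $\theta_\ell=\sum_i\alpha_it_i^\ell$ therefore satisfy

$$\theta_\ell=\tau^\ell\quad(\ell\le L),\qquad\theta_\ell=0\quad(L<\ell\le D),\qquad|\theta_\ell|\le2^{D-\ell}\quad(\ell>D).$$

Form $n_0=\lfloor Z/d\rfloor$ cells of size $d$. In each cell use the points $t_i$ and the weights $\alpha_i/n_0$. Put any leftover nodes in one more cell and give them weight zero.

In Lemma 2, the bias terms vanish for $\ell\le L$ and are at most $4\cdot2^{-\ell}$ for $\ell>L$. Since $c^{-L}\le Z$, the variance is at most

$$\frac1{n_0}\sum_\ell\theta_\ell^2\le\frac{C(2c)^{-L}}{n_0}\le C\Lambda\,2^{-L}.$$

The claim follows from $2^{-L}\le2Z^{-\gamma}$. ∎

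### Proof of Theorem 4

Fix an admissible $\lambda$. Patterns are now indexed by cells, and $\mu$ is the product Bernoulli$(c)$ measure.

*Step 1: Fourier coordinates.* Put

$$\chi_j(A)=\frac{A_j-c}{\sqrt{c(1-c)}},\qquad\kappa=\sqrt{\frac{1-c}c}>1 .$$

For $m\le M$ and sets $I$ of cells, the functions $e_{m,I}=\mathbf 1_m\prod_{j\in I}\chi_j$ form an orthonormal basis of $\mathcal H$. Define the linear forms

$$y_{m,I}(z)=\kappa^{-|I|}\langle z,e_{m,I}\rangle,\qquad r_m=y_{m,\emptyset}.$$

If node $k$ lies in cell $j$, then $\chi_j=\kappa$ on the support of $z_k$. Therefore

$$y_{m,I\cup\{j\}}(z_k)=y_{m,I}(z_k)\qquad\text{whenever }j\notin I.\tag{4}$$

That support has measure at most $c$. By Cauchy–Schwarz, $x_{m,k}:=r_m(z_k)^2\in[0,c]$.

*Step 2: The test function.* Let $n$ be the least positive integer with $q^n\le Z^{-1/2}$. Then $n\le C\Lambda$ and $q^{n\omega}\ge qZ^{-\omega/2}$. Take $G$ from Lemma 3. Put $\eta=d^2/(2\Lambda^2)\le\frac12$, and let $p\ge3$ be the least odd integer with $\kappa^p\ge(8/\eta)^d$.

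For a set $J$ of cells, let $L_{m,J}$ be the Lagrange polynomial interpolating $G$ at the distinct values among the $x_{m,k}$ with $k$ in a cell of $J$. Put $L_{m,\emptyset}=0$. Define

$$R_{m,I}=\sum_{J\subseteq I}(-1)^{|I\setminus J|}(G-L_{m,J}),\qquad F(z)=\sum_{m,I}y_{m,I}(z)^p\,R_{m,I}\big(r_m(z)^2\big).$$

Thus $R_{m,\emptyset}=G$. For $I\neq\emptyset$ the copies of $G$ cancel, and $R_{m,I}$ is a polynomial of degree less than $d|I|$.

Let node $k$ lie in cell $j$, and let $j\notin I$. Then

$$R_{m,I}+R_{m,I\cup\{j\}}=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\big(G-L_{m,J\cup\{j\}}\big),$$

and every summand vanishes at $x_{m,k}$. Pairing $I$ with $I\cup\{j\}$ and using (4), we get $F(z_k)=0$ for every $k$. At the teacher point $s\mathbf 1_m$, only the term $(m,\emptyset)$ is nonzero. Hence

$$\Big|\int F\,d\lambda\Big|=M|v^*|s^pG(1/2)\ge M|v^*|s^pqZ^{-\omega/2}.\tag{5}$$

*Step 3: The terms with $I=\emptyset$.* Write $T(r)=r^pG(r^2)=\sum_{\ell\text{ odd}}T_\ell r^\ell$. The sum $\sum_\ell\ell^2T_\ell^2$ is the mean of $|T'|^2$ on the unit circle, which is at most $C(n+p)^2$ by Lemma 3. Since $\|\sum_m\mathbf 1_m^{\otimes\ell}\|=\sqrt M$, inequality (2) gives

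$$\Big|\sum_m\int T(r_m)\,d\lambda\Big|\le\sqrt M\sum_\ell|T_\ell|\,\|E_\ell\|\le C\sqrt M\,(n+p)\|\lambda\|_*.\tag{6}$$

*Step 4: The terms with $I\ne\emptyset$.* The points within distance $\eta$ of $[0,c]$ lie in the unit disc. Since $n\sqrt\eta\le Cd$, Lemma 3 bounds $|G|$ there by $\sigma:=e^{Cd}Z^{-1/2}$. Cauchy's estimate gives $|G^{(i)}|/i!\le\sigma\eta^{-i}$ on $[0,c]$. The same bound then holds for all divided differences of order $i$ with nodes in $[0,c]$.

By Newton's interpolation formula, the absolute values of the coefficients of $L_{m,J}$ sum to at most

$$\sigma\sum_{i<d|J|}(2/\eta)^i\le\sigma(2/\eta)^{d|J|}.$$

Those of $R_{m,I}$ therefore sum to at most $\sigma(4/\eta)^{d|I|}$. Let $R_{m,I,a}$ be its coefficient of degree $a$, which is zero unless $a<d|I|$. Our choice of $p$ gives

$$\kappa^{-p|I|}|R_{m,I,a}|\le\sigma2^{-a-1}.\tag{7}$$

Fix $a\ge0$ and put $\ell=p+2a$, which is odd. The tensors $f_{m,I}=e_{m,I}^{\otimes(p-1)}\otimes e_{m,\emptyset}^{\otimes2a}$ are orthonormal. View $E_\ell$ as an operator from $\mathcal H^{\otimes(\ell-1)}$ into $U$, and let $P_U$ be the orthogonal projection onto $U$. Then

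$$\begin{aligned}
\sum_{m,I}\Big|\int\langle z,e_{m,I}\rangle^pr_m(z)^{2a}\,d\lambda\Big|
&=\sum_{m,I}\big|\langle P_Ue_{m,I},E_\ell f_{m,I}\rangle\big|\\
&\le\Big(\sum_{m,I}\|P_Ue_{m,I}\|^2\Big)^{1/2}\Big(\sum_{m,I}\|E_\ell f_{m,I}\|^2\Big)^{1/2}\\
&\le\sqrt{K+M}\;\|E_\ell\|.
\end{aligned}$$

Combining this with (2) and (7), the terms with $I\ne\emptyset$ contribute to $|\int F\,d\lambda|$ at most

$$\sigma\sqrt{K+M}\,\|\lambda\|_*\sum_{a\ge0}(p+2a)2^{-a-1}\le e^{Cd}\sqrt{2M}\,(p+2)\|\lambda\|_*.\tag{8}$$

*Step 5: Conclusion.* Put $W=(2\Lambda/d)^d$, so that $\max(2^d,\Lambda)\le W\le Z^2$. We have $p\le C\log W$. Hence $n$, $p$, $s^{-p}$ and $e^{Cd}$ are all at most $W^C$. Comparing (5) with (6) and (8) yields

$$\Delta\ge\sqrt M\,|v^*|\,Z^{-\omega/2}\,W^{-C}.$$

Lemma 1 now gives the stated bound. If $d=o(\Lambda)$, then $\log W=o(\Lambda)$, which gives the last claim. ∎

## Appendix D: Proof of Lemmas

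### Proof of Lemma 1

We convert any retrained student into an admissible measure. Attach to input $i$ the datum $X_i=(A,w)$, consisting of its pattern $A\in\{0,1\}^K$ and its teacher weights $w\in\mathbb R^M$. The $X_i$ are independent, with average law $P=\mu\otimes\mathcal N(0,I_M)$. Let $P_N$ be their empirical law, and put $\alpha=N^{-1/3}$.

*Step 1: A uniform law of large numbers.* For a positive definite matrix $\Theta$ of size $K+M$, define

$$f_\Theta(A,w)=\min\big\{(a,w)^\top\Theta\,(a,w):\ a\in\mathbb R^K,\ a_k=0\text{ if }A_k=0\big\}.$$

This is a quadratic form in $w$ given by a Schur complement. Fix $(A,w)$ and multiply through by a principal minor of $\Theta$. The condition $f_\Theta(A,w)>t$ becomes one polynomial inequality of degree at most $K+1$ in the $O(K^2)$ parameters $(\Theta,t)$.

By Warren's bound [16], $n$ polynomials of degree $D$ in $k\le n$ variables have at most $(O(nD/k))^k$ sign patterns. So the sets $\{f_\Theta>t\}$ have VC dimension $O(K^2\log K)$. For a class of VC dimension $V$, the uniform deviation between $P$ and $P_N$ is at most $O(\sqrt{V/N})+t$ with probability at least $1-e^{-2Nt^2}$. The standard proof of this inequality needs only independence of the $X_i$. Thus w.h.p.

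$$P(f_\Theta>t)\le P_N(f_\Theta>t)+\alpha\qquad\text{for all }\Theta\text{ and }t.\tag{9}$$

Also, w.h.p. every $s_m=(1+|w_m^*|^2/N)^{-1/2}$ is within $C\alpha$ of $s$. We work on these two events, which do not depend on the student.

*Step 2: Domination of the Gram matrix.* Take any retrained student. Let $\Sigma$ be the Gram matrix of $z_1,\dots,z_K,w_1^*/\sqrt N,\dots,w_M^*/\sqrt N$. Then $\Sigma=N^{-1}\sum_i\rho_i\rho_i^\top$, where $\rho_i\in\mathbb R^{K+M}$ is feasible in the minimum defining $f_\Theta(X_i)$. Consequently $\mathbb E_{P_N}f_\Theta\le\operatorname{tr}\Theta\Sigma$.

Call a function $\rho=(a,hw)\in L^2(P;\mathbb R^{K+M})$ *allowed* if $a_k=0$ whenever $A_k=0$, and $h$ is a scalar function with $0\le h\le1$ and $\mathbb Eh\ge1-\alpha$. Let $\mathcal K$ be the set of symmetric matrices $S$ with $S\succeq\mathbb E\rho\rho^\top$ for some allowed $\rho$. This set is nonempty and convex. It is closed, by weak compactness and weak lower semicontinuity of the $L^2$ norm. We claim that $\Sigma\in\mathcal K$.

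Suppose not. Then some symmetric $\Theta$ satisfies $\operatorname{tr}\Theta\Sigma<\inf_{S\in\mathcal K}\operatorname{tr}\Theta S$. Since $\mathcal K$ is closed under adding positive semidefinite matrices, $\Theta\succeq0$. Since $\mathcal K$ consists of positive semidefinite matrices, we may add a small multiple of the identity and assume $\Theta\succ0$.

Choose $h$ with $\mathbb Eh=1-\alpha$, equal to $1$ where $f_\Theta$ is below its $(1-\alpha)$-quantile and to $0$ where it is above. Let $\rho$ be $h$ times the minimizer $(a,w)$ in the definition of $f_\Theta$. Then $\rho$ is allowed, and by (9),

$$\mathbb E\,\rho^\top\Theta\rho\le\mathbb E\,hf_\Theta=\int_0^\infty\big(P(f_\Theta>t)-\alpha\big)_+\,dt\le\mathbb E_{P_N}f_\Theta\le\operatorname{tr}\Theta\Sigma .$$

This contradicts the choice of $\Theta$ and proves the claim.

*Step 3: Two contractions.* Take an allowed $\rho=(a,hw)$ with $\mathbb E\rho\rho^\top\preceq\Sigma$. The assignments $z_k\mapsto a_k$ and $w_m^*/\sqrt N\mapsto hw_m$ define a linear contraction from the span of these vectors into $L^2(P)$. Compose it with the map $f\mapsto\mathbb E[fw\mid A]$ from $L^2(P)$ to $\mathcal H$. This second map is a contraction by Bessel's inequality. It preserves the support conditions and sends $w_m$ to $\mathbf 1_m$.

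We have $z_m^*=s_mw_m^*/\sqrt N$ and $\mathbb E(1-h)^2w_m^2\le\sqrt{3\alpha}$. So the image of $z_m^*$ is within $CN^{-1/12}$ of $s\mathbf 1_m$. Because $\arcsin$ is $\frac12$-Hölder, $\|\delta_z-\delta_{z'}\|_*\le C\|z-z'\|^{1/4}$ on the unit ball. Moving the images of the teacher nodes to the points $s\mathbf 1_m$ gives an admissible measure. Therefore

$$\Delta\le\sqrt{\pi\epsilon}+CM|v^*|N^{-1/48}.$$

The last term is at most $|v^*|N^{-1/100}$ for $N\ge K^C$. ∎

### Proof of Lemma 2

For cell $j$ of group $\mathcal G_m$, let $u_{m,j}$ be the unit vector along the masked copy of $w_m^*$. Give node $k$ of this cell the parameters $z_k=t_ku_{m,j}$ and $v_k=v^*\nu_k$. This is a reweighting, or a limit of reweightings if some $|t_k|=1$.

By Bernstein's inequality and a union bound, w.h.p. all the following hold up to $CN^{-1/3}$:

$$\langle u_{m,j},u_{m,j'}\rangle=c\quad(j\ne j'),\qquad\langle u_{m,j},z_m^*\rangle=s\sqrt c,\qquad|z_m^*|^2=s^2 .$$

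Inner products between vectors belonging to different teacher nodes are $0$ to the same accuracy. With these limiting values, group $m$ contributes to $\|E_\ell\|^2$ the quantity

$$(v^*)^2\Big[c^\ell\sum_{j\ne j'}\beta_{j\ell}\beta_{j'\ell}+\sum_j\beta_{j\ell}^2-2(s\sqrt c)^\ell\sum_j\beta_{j\ell}+s^{2\ell}\Big].$$

The expression in brackets equals the bracket in the lemma. Since $\arcsin$ is $\frac12$-Hölder, the deviations of the inner products change the GE by at most

$$CM^2(v^*)^2\Big(1+\sum_k|\nu_k|\Big)^2N^{-1/6}.$$

This is at most $(v^*)^2N^{-1/7}$ for $N\ge K^C$. ∎

### Proof of Lemma 3

Let $\varphi$ map the slit disc conformally onto an annulus $q<|w|<1$, sending the unit circle to itself, with $\varphi(1/2)>0$. Then $|\varphi|=q^u$. By uniqueness, $\varphi(\bar\zeta)=\overline{\varphi(\zeta)}$. The map extends analytically across the unit circle and continuously to each side of the slit. Put

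$$G=\varphi^n+(q^2/\varphi)^n .$$

On either side of the slit, $q^2/\varphi=\bar\varphi$, and the values of $\varphi$ on the two sides are conjugate. So $G$ is continuous across the slit, and hence analytic there by Morera's theorem.

Throughout the disc, $|G|\le2|\varphi|^n=2q^{nu}$. Since $\varphi'$ is bounded on the unit circle, property 1 follows. Property 2 follows from $\varphi(1/2)=q^\omega$.

For property 3, let $\Gamma(\zeta)=\log|t+\sqrt{t^2-1}|$, with $t=2\zeta/c-1$, be the Green function of the complement of $[0,c]$ with pole at infinity. It vanishes on the slit and is bounded below by a positive constant on the unit circle. The maximum principle gives

$$1-u\le C\,\Gamma\le C\sqrt{\operatorname{dist}(\zeta,[0,c])}.$$

Substituting this into $|G|\le2q^{nu}$ proves property 3. ∎
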